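\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\Hh}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\toset}{\rightrightarrows}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Proj}{Proj}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}

\title{Backward Penalty Schemes with Long Steps Select the Smallest Multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

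\begin{document}
\maketitle

\noindent\textbf{Abstract.} The backward penalty schemes of Banert and Bo\c{t} for the inclusion $0\in Ax+Dx+N_C(x)$, where $C=\zer B$, converge in the ergodic sense for square summable step sizes. We ask what they compute when the step sizes vanish but are not square summable. It turns out that the splitting error then selects among the solutions. Under the usual Fitzpatrick condition, the iterates can stay bounded only if the set of all Lagrange multipliers has an element of least norm. In finite dimensions they approach the set of solutions having this multiplier, whenever that set is nonempty and bounded. For steps proportional to $1/\sqrt n$, a local H\"older error bound and a locally uniform penalty condition give weak convergence of the iterates themselves in Hilbert spaces, for merely monotone operators. The error bound always holds for semialgebraic data, and $1/2$ is the only step size exponent that works for all semialgebraic problems with bounded solution set. The results extend to Passty's double backward scheme, and to skew penalty operators, which violate the Fitzpatrick condition and may select a different solution.\vspace{1ex}

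\noindent\textbf{Key Words.} backward penalty algorithm, last-iterate convergence, Lagrange multiplier, Fitzpatrick function, semialgebraic operator\vspace{1ex}

\noindent\textbf{AMS subject classification.} 47H05, 47J25, 65K15, 90C33

\section{Introduction and preliminaries}
\subsection{Motivation}

Let $\Hh$ be a real Hilbert space, let $A,B:\Hh\toset\Hh$ be maximally monotone, let $D:\Hh\to\Hh$ be monotone and Lipschitz continuous, and put $C:=\zer B$. For the inclusion
\begin{equation}\label{eq:incl}
0\in Ax+Dx+N_C(x),
\end{equation}
Banert and Bo\c{t} \cite{BB} introduced two penalty schemes in which $A$ and $B$ enter through separate resolvents. The simpler one, designed for cocoercive $D$, is
\[
x_n=J_{\lambda_n\beta_nB}\,J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}).
\]
They proved that weighted averages of the iterates converge weakly to a solution, if there is one. Their assumptions are that $A+N_C$ is maximally monotone, that $(\beta_n)$ satisfies the Fitzpatrick condition of \cite{BC14}, and that $(\lambda_n)\in\ell^2\setminus\ell^1$. The last of these goes back to Lions \cite{Lions} and Passty \cite{Passty}; see also \cite{ACP}. With such steps averaging cannot be avoided, as a rotation of the plane shows.

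For a single operator the remedy is to take longer steps: by a theorem of Br\'ezis and Lions \cite{BL}, the proximal point iterates converge weakly when $(\lambda_n)\notin\ell^2$ and a zero exists. With two resolvents, however, each step may increase the squared distance to a solution by a multiple of $\lambda_n^2\norm p^2$, where $p$ is a Lagrange multiplier of that solution. The usual proof needs these errors to be summable. This raises the following question.

\begin{quote}
\emph{What do the backward penalty schemes compute if $\lambda_n\downarrow0$ and $\sum_n\lambda_n^2=+\infty$?}
\end{quote}

In a monotone inclusion, different solutions can have different multipliers. We show that the accumulated errors move the iterates along the solution set, towards the set $Z^*$ of those solutions which admit the multiplier of least norm. More precisely:
\begin{itemize}
\item If the iterates are bounded, then the least multiplier exists, and the penalty terms converge to it in weighted mean square (Theorem~\ref{thm:bounded}).
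\item If $\dim\Hh<+\infty$ and $Z^*$ is nonempty and bounded, then the distance from $x_n$ to $Z^*$ tends to zero. No qualification condition or error bound is needed (Theorem~\ref{thm:distance}).
\item For $\lambda_n=\lambda_1/\sqrt n$, the iterates converge weakly to a point of $Z^*$ under a H\"older error bound at a single primal-dual solution and a locally uniform penalty condition (Theorem~\ref{thm:weak}).
\item Among the steps $\lambda_n=\lambda_1n^{-\theta}$, exactly those with $\theta=1/2$ solve every semialgebraic problem with bounded solution set without averaging (Theorem~\ref{thm:half}).
\end{itemize}
We work with a shifted form of the Fitzpatrick condition. It covers the two penalty operators which \cite{BB} had to exclude, namely the subdifferential of the distance function and (if its range is closed) a skew linear operator. In the skew case the selected multiplier solves a nonsymmetric variational inequality, so the limit depends on the operator by which $C$ is described.

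Let us compare this with earlier work. Czarnecki, Noun and Peypouquet \cite{CNP} dispense with square summability, but they use the resolvent of the sum of the two set-valued operators, and for general $A$ their result is ergodic. The recent method of Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH} allows general monotone operators on both levels and has last-iterate rates for the inner residual. It also needs the resolvent of the sum, and convergence to a solution is again obtained for averages.

The closest antecedent of our selection principle concerns a fixed step $\lambda$. The fixed points of $J_{\lambda N}J_{\lambda A}$ solve a problem in which $A$ is replaced by its Yosida approximation. The dual of this problem is a Tikhonov regularization of the dual of $0\in Ax+Nx$, which brings in the dual solution of least norm; see \cite{BCP,MT,AT,BCR}. Here we perform only one iteration for each value of $\lambda$, and the fixed points need not exist. Selection by a slowly vanishing term is well known when that term is added on purpose \cite{AC}. For incremental gradient methods, expansions in the step size have also revealed an implicit penalty on the norms of the component gradients \cite{SDBD}. We know of no earlier selection or last-iterate theorem for double backward schemes with vanishing steps and general monotone operators, even in Passty's original setting.

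The main tool is a Lyapunov function made of two squared distances. The second has a small weight and is centred at an approximate solution. It cancels the nonsummable error, much as the perturbed Lyapunov functions of averaging theory do \cite{KY}.

\subsection{Notation and preliminary results}

We use the notation of \cite{BB}. In particular, $J_T=(\Id+T)^{-1}$ is the resolvent of $T$, and $N_S$, $\sigma_S$, $d_S$, $\Proj_S$ are the normal cone, support function, distance function and projection of a closed convex set $S$. For terms $\alpha_n\in[0,+\infty]$, the statement $\sum_n\alpha_n<+\infty$ means that \emph{some tail} of the series is finite. The letter $\kappa$ denotes constants which do not depend on $n$ and may change from line to line.

The following facts can be found in \cite{BaC,Rock}. Let $T$ be maximally monotone. Its graph is sequentially closed in the weak$\times$strong topology, $\zer T$ is closed and convex, and
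\begin{equation}\label{eq:zeros}
z\in\zer T\iff\ip{\zeta}{y-z}\ge0\quad\text{for all }(y,\zeta)\in\Graph T.
\end{equation}
If $\inf\{\norm\zeta:\zeta\in Tz\}\to+\infty$ as $\norm z\to+\infty$, then $T$ is surjective. The sum of two maximally monotone operators is maximally monotone if the domain of one meets the interior of the domain of the other. If $F$ is monotone and continuous on a nonempty closed convex set $\Omega$, then $F+N_\Omega$ is maximally monotone. The Fitzpatrick function $\varphi_T$ satisfies
\begin{equation}\label{eq:fitz}
\varphi_T(y,q)-\ip yq=\sup\{\ip{q-b}{x-y}:(x,b)\in\Graph T\}\ge0,
\end{equation}
and this quantity vanishes for $(y,q)\in\Graph T$.

We call $T$ \emph{subregular of order $\alpha\in(0,1]$} at $z^*\in\zer T$ if
\[
d_{\zer T}(z)\le\kappa\norm\zeta^\alpha\qquad\text{for all $z$ near $z^*$ and all }\zeta\in Tz.
\]
An operator on $\RR^d$ is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. A semialgebraic maximally monotone operator is subregular of some order at each of its zeros. Indeed, the functions $d_{\zer T}$ and $z\mapsto\norm{z-J_Tz}$ are continuous and semialgebraic and have the same zeros. By the \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCoR}, on a compact ball some power of the first is bounded by a multiple of the second. Moreover $\norm{z-J_Tz}\le\norm\zeta$ for $\zeta\in Tz$.

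The next two lemmas are standard \cite{BaC}.

\begin{lemma}[Opial]\label{lem:opial}
Let $\emptyset\ne V\subseteq\Hh$. If $\lim_n\norm{x_n-u}$ exists for all $u\in V$ and $V$ contains all weak sequential cluster points of $(x_n)$, then $(x_n)$ converges weakly to a point of $V$.
\end{lemma}

\begin{lemma}\label{lem:sum}
Let $E_n,f_n,h_n\ge0$, $\sum_nh_n<+\infty$, and $E_n+f_n\le(1+h_n)E_{n-1}+h_n$ for large $n$. Then $(E_n)$ converges and $\sum_nf_n<+\infty$.
\end{lemma}

We also need some properties of the resolvent curve.

\begin{lemma}\label{lem:path}
Let $T$ be maximally monotone, $S=\zer T$, $z^*\in S$ and $v\in N_S(z^*)$. For $\mu>0$ put $z_\mu:=J_{\mu^{-1}T}(z^*+v)$, so that $\mu(z^*+v-z_\mu)\in Tz_\mu$.

(i) We have $\norm{z_\mu-z^*}\le\norm v$, and $z_\mu\to z^*$ as $\mu\downarrow0$.

(ii) For $0<\nu\le\mu$ we have $\norm{z_\mu-z_\nu}\le(1-\nu/\mu)\norm v$.

(iii) If $T$ is subregular of order $\alpha$ at $z^*$, then $\norm{z_\mu-z^*}=O(\mu^{\alpha/2})$ as $\mu\downarrow0$.
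\end{lemma}

\begin{proof}
Monotonicity gives $\ip{z^*+v-z_\mu}{z_\mu-z^*}\ge0$, so both vectors in this product have norm at most $\norm v$. By \cite[Theorem 23.44]{BaC}, $z_\mu\to\Proj_S(z^*+v)=z^*$. This proves (i). Assertion (ii) follows from $z_\nu=J_{\mu^{-1}T}\big(z_\nu+\frac\nu\mu(z^*+v-z_\nu)\big)$ and the nonexpansiveness of the resolvent. Finally, for small $\mu$,
\[
\norm{z_\mu-z^*}^2\le\ip v{z_\mu-z^*}\le\ip v{z_\mu-\Proj_Sz_\mu}\le\kappa\norm v(\mu\norm v)^\alpha.\qedhere
\]
\end{proof}

\section{Backward penalty schemes with long steps}

We consider the following problem and the two schemes of \cite{BB}, written with a common indexing.

\begin{problem}\label{prob}
Let $A,B:\Hh\toset\Hh$ be maximally monotone, let $D:\Hh\to\Hh$ be monotone and $\eta^{-1}$-Lipschitz continuous with $\eta>0$, and let $C:=\zer B$. Assume that $Z:=\zer(A+D+N_C)$ is nonempty. Find a point of $Z$.
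\end{problem}

\begin{algorithm}\label{alg:one}
Assume that $D$ is $\eta$-cocoercive. Given $x_0\in\Hh$ and $\lambda_n,\beta_n>0$, put for $n\ge1$
\[
w_n=J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}),\qquad x_n=J_{\lambda_n\beta_nB}w_n.
\]
\end{algorithm}

\begin{algorithm}\label{alg:two}
Given $x_0\in\Hh$ and $\lambda_n,\beta_n>0$, put for $n\ge1$
\[
\hat w_n=J_{\lambda_nA}(x_{n-1}-\lambda_nDx_{n-1}),\quad w_n=\hat w_n+\lambda_n(Dx_{n-1}-D\hat w_n),\quad x_n=J_{\lambda_n\beta_nB}w_n.
\]
\end{algorithm}

From now on $(x_n)$ is generated by either algorithm. We set
\[
a_n:=\frac{x_{n-1}-w_n}{\lambda_n},\qquad b_n:=\frac{w_n-x_n}{\lambda_n}\in\beta_nBx_n,\qquad r_n:=a_n+b_n=\frac{x_{n-1}-x_n}{\lambda_n},
\]
and $s_n:=\sum_{k=1}^n\lambda_k^2$. Given bounded linear operators $Q_n:\Hh\to\Hh$, define for $(c,q)\in\Graph N_C$
\[
g_n(c,q):=\beta_n\,\varphi_B\Big(c+\lambda_nQ_nq,\frac q{\beta_n}\Big)-\ip{c+\lambda_nQ_nq}{q}\in[0,+\infty].
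\]
By \eqref{eq:fitz},
\begin{equation}\label{eq:B}
\ip{b_n-q}{x_n-c-\lambda_nQ_nq}\ge-g_n(c,q).
\end{equation}
Our standing hypotheses are:
\begin{equation}\label{H}
\left.\begin{minipage}{12cm}
\begin{enumerate}
\item[(i)] $(\lambda_n)$ is nonincreasing, $\lambda_n\to0$, $(\lambda_n)\notin\ell^2$, and $\beta_n\to+\infty$;
\item[(ii)] $\norm{Q_n-Q}\to0$ for some monotone bounded linear operator $Q$;
\item[(iii)] $\sum_n\lambda_ng_n(c,q)<+\infty$ for every $(c,q)\in\Graph N_C$.
\end{enumerate}
\end{minipage}\right\}\tag{H}
\end{equation}

\begin{remark}
The basic case is $Q_n=Q=0$. Then $g_n(c,q)=\beta_n\big(\varphi_B(c,q/\beta_n)-\sigma_C(q/\beta_n)\big)$, so (iii) follows from the Fitzpatrick condition of \cite{BB,BC14}. It is the discrete version of the pointwise condition in \cite{ACC}. Nonzero shifts admit further penalty operators and smaller penalty parameters, as Example~\ref{ex:models} will show.
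\end{remark}

To describe the limit we use the Kuhn--Tucker operator on $\Hh\times\Hh$ (see \cite{BAC}),
\[
T(y,q):=(Ay+Dy+q)\times(N_C^{-1}q-y).
\]
It is the sum of a maximally monotone product operator and a bounded skew one, hence maximally monotone. Therefore
\[
S:=\zer T=\{(u,p):p\in N_C(u),\ -p\in Au+Du\}
\]
is closed and convex. Its first projection is $Z$. Its second projection is the convex set $K$ of \emph{multipliers}. Put $M:=\Id+Q$. We call $p^*\in K$ the \emph{distinguished multiplier} if
\begin{equation}\label{eq:VI}
\ip{Mp^*}{p-p^*}\ge0\qquad\text{for all }p\in K.
\end{equation}
There is at most one, since $M$ is strongly monotone. \emph{For $Q=0$ it is the element of $K$ of least norm.} We define
\[
Z^*:=\{u\in\Hh:(u,p^*)\in S\}\subseteq Z,
\]
and $Z^*:=\emptyset$ if $p^*$ does not exist.

\begin{remark}\label{rem:Z}
(a) If $Z$ is bounded, then $K$ is closed, because $S$ is weakly closed. Then $M+N_K$ has a zero, so $Z^*$ is nonempty and bounded.

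(b) If $A+D$ is paramonotone, for instance a subdifferential, then $S=Z\times K$ by \cite{BBHM}, and $Z^*=Z$. Selection therefore becomes visible only outside convex minimization, as in saddle point problems.
\end{remark}

We fix $n_0$ such that $\lambda_n\le\min\{1,\eta/2\}$ for $n\ge n_0$, and abbreviate
\[
\varepsilon_n:=\lambda_n+\norm{Q_n-Q},\quad\Gamma_n:=1+\norm{a_n}^2+\norm{b_n}^2,\quad\Delta_n(p):=\norm{a_n+p}^2+\norm{b_n-p}^2.
\]
Note that $\Gamma_n\le1+4\norm p^2+2\Delta_n(p)$. The next lemma allows us to treat the two algorithms together.

\begin{lemma}\label{lem:A}
For $n\ge n_0$ and $v\in(A+D)y$,
\begin{equation}\label{eq:A}
\ip{a_n-v}{w_n-y}\ge-3\eta^{-1}\lambda_n^2\big(\norm{a_n}^2+\norm v^2\big).
\end{equation}
For Algorithm~\ref{alg:two} we have in addition
\begin{equation}\label{eq:hat}
a_n\in(A+D)\hat w_n,\qquad\norm{\hat w_n-w_n}\le2\eta^{-1}\lambda_n^2\norm{a_n}.
\end{equation}
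\end{lemma}

\begin{proof}
In Algorithm~\ref{alg:one} we have $a_n-Dx_{n-1}\in Aw_n$. Put $h:=Dx_{n-1}-Dy$. Monotonicity of $A$ and cocoercivity of $D$ give
\[
\ip{a_n-v}{w_n-y}\ge\ip h{x_{n-1}-y-\lambda_na_n}\ge\eta\norm h^2-\lambda_n\ip h{a_n}\ge-\frac{\lambda_n^2}{4\eta}\norm{a_n}^2.
\]
In Algorithm~\ref{alg:two} we have $a_n-D\hat w_n=\lambda_n^{-1}(x_{n-1}-\lambda_nDx_{n-1}-\hat w_n)\in A\hat w_n$ and
\[
\norm{\hat w_n-w_n}\le\frac{\lambda_n}\eta\norm{\hat w_n-x_{n-1}}\le\frac12\norm{\hat w_n-w_n}+\frac{\lambda_n^2}\eta\norm{a_n}.
\]
This proves \eqref{eq:hat}. Now \eqref{eq:A} follows from $\ip{a_n-v}{\hat w_n-y}\ge0$.
\end{proof}

\begin{lemma}\label{lem:basic}
Assume \eqref{H} and let $R>0$. There is $\kappa$ such that the following holds for $n\ge n_0$.

(i) If $(\xi,\chi)\in T(y,q)$ and $\norm q,\norm\xi\le R$, then
\begin{equation}\label{eq:coarse}
2\lambda_n\big(\ip\xi{x_n-y}+\ip\chi{b_n-q}\big)\le\norm{x_{n-1}-y}^2-\norm{x_n-y}^2+\kappa\lambda_n^2\Gamma_n+2\lambda_ng_n(y+\chi,q).
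\end{equation}

(ii) If $(u,p)\in S$ and $\norm p\le R$, then
\begin{multline}\label{eq:fine}
\norm{x_n-u}^2-\norm{x_{n-1}-u}^2+2\lambda_n\ip p{x_n-x_{n-1}}+\lambda_n^2\Delta_n(p)+2\lambda_n^2\ip{Mp}{b_n-p}\\
\le\kappa\varepsilon_n\lambda_n^2\Gamma_n+2\lambda_ng_n(u,p),
\end{multline}
and, if $n$ is large enough,
\begin{equation}\label{eq:crude}
\norm{x_n-u}^2-\norm{x_{n-1}-u}^2+\tfrac12\lambda_n^2\Delta_n(p)\le\kappa\lambda_n^2+2\lambda_ng_n(u,p).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\xi,\chi)\in T(y,q)$, $v:=\xi-q$ and $c:=y+\chi$. Then $v\in(A+D)y$ and $q\in N_C(c)$. We add \eqref{eq:B} and \eqref{eq:A} and insert $w_n=x_n+\lambda_nb_n$:
\begin{multline}\label{eq:star}
\ip\xi{x_n-y}+\ip\chi{b_n-q}\le\ip{r_n}{x_n-y}+\lambda_n\ip{a_n-v}{b_n}-\lambda_n\ip{Q_nq}{b_n-q}\\
+3\eta^{-1}\lambda_n^2\big(\norm{a_n}^2+\norm v^2\big)+g_n(c,q).
\end{multline}
Multiplying by $2\lambda_n$ and using
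\[
2\lambda_n\ip{r_n}{x_n-y}=\norm{x_{n-1}-y}^2-\norm{x_n-y}^2-\lambda_n^2\norm{r_n}^2,
\]
we obtain \eqref{eq:coarse}.

For \eqref{eq:fine} we do the same with $(y,q)=(u,p)$, $\xi=\chi=0$ and $v=-p$, but keep the terms of order $\lambda_n^2$. Since $r_n=(a_n+p)+(b_n-p)$,
\[
\norm{r_n}^2-2\ip{a_n+p}{b_n}+2\ip{Qp}{b_n-p}=\Delta_n(p)+2\ip{Mp}{b_n-p}-2\ip p{r_n}.
\]
Here $-2\lambda_n^2\ip p{r_n}=2\lambda_n\ip p{x_n-x_{n-1}}$. The term of order $\lambda_n^3$ and the error made by replacing $Q_n$ with $Q$ are at most $\kappa\varepsilon_n\lambda_n^2\Gamma_n$. This proves \eqref{eq:fine}.

The two inner product terms in \eqref{eq:fine} are together bounded in modulus by $\kappa\lambda_n^2\sqrt{\Delta_n(p)}$. Young's inequality and $\varepsilon_n\to0$ therefore give \eqref{eq:crude}.
\end{proof}

\section{The selection of a multiplier}

We first show that a bounded run has no choice of multiplier.

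\begin{theorem}\label{thm:bounded}
Assume \eqref{H} and suppose that $(x_n)$ is bounded. Then the distinguished multiplier $p^*$ exists,
\[
\frac1{s_N}\sum_{n=1}^N\lambda_n^2\big(\norm{a_n+p^*}^2+\norm{b_n-p^*}^2\big)\to0\qquad\text{as }N\to+\infty,
\]
and every weak sequential cluster point of $\bar x_N:=s_N^{-1}\sum_{n=1}^N\lambda_n^2x_n$ lies in $Z^*$.
\end{theorem}

\begin{proof}
Since $s_N\to+\infty$, finitely many terms do not affect the limits below. Summing \eqref{eq:crude} for one point of $S$ shows that $s_N^{-1}\sum_{n\le N}\lambda_n^2\Gamma_n$ is bounded. Hence $\bar b_N:=s_N^{-1}\sum_{n\le N}\lambda_n^2b_n$ is bounded and $s_N^{-1}\sum_{n\le N}\varepsilon_n\lambda_n^2\Gamma_n\to0$. As $(\lambda_n)$ is monotone, summation by parts shows that
\begin{equation}\label{eq:abel}
\sum_{n=1}^N\lambda_n(f_{n-1}-f_n)=O(1)\qquad\text{for every bounded real sequence }(f_n).
\end{equation}

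Let $(\bar x,\bar b)$ be a weak sequential cluster point of $(\bar x_N,\bar b_N)$, and let $(\xi,\chi)\in T(y,q)$. We multiply \eqref{eq:coarse} by $\lambda_n$, sum over $n$ and divide by $2s_N$. In view of \eqref{eq:abel}, the limit is
\[
\ip\xi{\bar x-y}+\ip\chi{\bar b-q}\le0.
\]
By \eqref{eq:zeros}, $(\bar x,\bar b)\in S$.

Next we sum \eqref{eq:fine} and divide by $s_N$. Using \eqref{eq:abel} again, we find for every $p\in K$
\begin{equation}\label{eq:mean}
\limsup_{N\to+\infty}\Big(\frac1{s_N}\sum_{n=1}^N\lambda_n^2\Delta_n(p)+2\ip{Mp}{\bar b_N-p}\Big)\le0.
\end{equation}
In particular $\ip{Mp}{p-\bar b}\ge0$ for all $p\in K$. Replace $p$ by $\bar b+\tau(p-\bar b)\in K$, divide by $\tau$ and let $\tau\downarrow0$. This shows that $\bar b$ satisfies \eqref{eq:VI}. Thus $\bar b=p^*$ and $\bar x\in Z^*$. By uniqueness of $p^*$ we have $\bar b_N\weakto p^*$, and \eqref{eq:mean} with $p=p^*$ completes the proof.
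\end{proof}

In the rest of this section and in the next, we write $\Delta_n:=\Delta_n(p^*)$ whenever $p^*$ exists. The obstacle to using \eqref{eq:fine} as a descent inequality is the term $\lambda_n^2\ip{Mp^*}{b_n-p^*}$. By \eqref{eq:VI} it would be nonnegative if $b_n$ belonged to $K$, but $b_n$ need not be close to $K$. We cancel the term by testing the iteration a second time, at a point where $T$ takes a value near $\mu(0,-Mp^*)$ for some small $\mu$.

\begin{lemma}\label{lem:corrector}
Assume \eqref{H} and $Z^*\ne\emptyset$, and let $R>0$. There is $\kappa$ with the following property. Let $n\ge n_0$, $\mu\in[\lambda_n,1]$, $u\in Z^*$ and
\[
\mu(\xi,\chi-Mp^*)\in T(y,q),
\]
where $u,y,q,\xi,\chi$ have norm at most $R$. Put
\[
t:=\frac{\lambda_n}\mu,\quad e:=\norm{q-p^*}+\norm\xi+\norm\chi,\quad\hat y:=y-\mu p^*,\quad c:=y+\mu(\chi-Mp^*).
\]
Then
\begin{multline}\label{eq:lyap}
\norm{x_n-u}^2+t\norm{x_n-\hat y}^2+\lambda_n^2\Delta_n\le\norm{x_{n-1}-u}^2+t\norm{x_{n-1}-\hat y}^2\\
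+\kappa\lambda_n^2(e+t+\varepsilon_n)(1+\Delta_n)+2\lambda_n^2\norm\xi\norm{x_n-u}+2\lambda_n\big(g_n(u,p^*)+g_n(c,q)\big).
\end{multline}
\end{lemma}

\begin{proof}
We apply \eqref{eq:coarse} to the given point of $\Graph T$ and multiply by $t\le1$:
\[
2\lambda_n^2\big(\ip\xi{x_n-y}+\ip{\chi-Mp^*}{b_n-q}\big)\le t\norm{x_{n-1}-y}^2-t\norm{x_n-y}^2+\kappa t\lambda_n^2\Gamma_n+2\lambda_ng_n(c,q).
\]
The bracket on the left equals
\[
-\ip{Mp^*}{b_n-p^*}+\ip\xi{x_n-u}+\big[\ip\xi{u-y}+\ip\chi{b_n-q}+\ip{Mp^*}{q-p^*}\big],
\]
and the expression in square brackets is at least $-\kappa e\Gamma_n$. Now add \eqref{eq:fine} with $p=p^*$. The terms $\ip{Mp^*}{b_n-p^*}$ cancel. It remains to use $\Gamma_n\le\kappa(1+\Delta_n)$ and the identity
\[
t\big(\norm{x_n-y}^2-\norm{x_{n-1}-y}^2\big)+2\lambda_n\ip{p^*}{x_n-x_{n-1}}=t\big(\norm{x_n-\hat y}^2-\norm{x_{n-1}-\hat y}^2\big),
\]
which holds because $t\mu=\lambda_n$.
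\end{proof}

The following lemma shows that $\Delta_n$ can be small only near $Z^*$.

\begin{lemma}\label{lem:closed}
Assume \eqref{H}. Let $u\in Z^*$, $n_k\to+\infty$, $\Delta_{n_k}\to0$ and $\tau_k\in[0,1]$. If $u+\tau_k(x_{n_k}-u)\weakto x$, then $x\in Z^*$.
\end{lemma}

\begin{proof}
We have $a_{n_k}\to-p^*$, $b_{n_k}\to p^*$ and $w_{n_k}-x_{n_k}\to0$. Let $v\in(A+D)y$. By \eqref{eq:A} and by $-p^*\in(A+D)u$,
\[
\ip{a_{n_k}-v}{w_{n_k}-y}\ge-o(1),\qquad\ip{a_{n_k}-v}{u-y}\ge-o(1).
\]
We combine these with the weights $\tau_k$ and $1-\tau_k$ and pass to the limit. This gives $\ip{-p^*-v}{x-y}\ge0$, so $-p^*\in(A+D)x$ by maximality. The same argument, applied to $b_{n_k}/\beta_{n_k}\in Bx_{n_k}$ and $0\in Bu$, shows $x\in C$, since $b_{n_k}/\beta_{n_k}\to0$. Finally, for $c\in C$ we have $\ip{b_{n_k}}{x_{n_k}-c}\ge0$ and $\ip{b_{n_k}}{u-c}\ge-o(1)$. Combining these in the same way gives $\ip{p^*}{x-c}\ge0$. Thus $p^*\in N_C(x)$.
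\end{proof}

\begin{theorem}\label{thm:distance}
Assume \eqref{H}. If $\dim\Hh<+\infty$ and $Z^*$ is nonempty and bounded, then $d_{Z^*}(x_n)\to0$. This applies in particular whenever $Z$ is bounded.
\end{theorem}

\begin{proof}
Fix $u_0\in Z^*$ and a closed ball $U$, with centre $u_0$ and radius $R_0$, whose interior contains the compact set $Z^*$.

1. \emph{For small $\mu>0$ there are $y_\mu\in U$ and $q_\mu\in\Hh$ with $(0,-\mu Mq_\mu)\in T(y_\mu,q_\mu)$, and $q_\mu\to p^*$ as $\mu\downarrow0$.}

The operator $(y,q)\mapsto T(y,q)+N_{U\times\Hh}(y,q)+(0,\mu Mq)$ is maximally monotone. Each of its values $\zeta$ at $(y,q)$ satisfies
\[
\ip\zeta{(y-u_0,q-p^*)}\ge\mu\ip{Mq}{q-p^*}\ge\mu\norm{q-p^*}\big(\norm{q-p^*}-\norm{Mp^*}\big).
\]
Since $y\in U$, it follows that $\norm\zeta\to+\infty$ as $\norm{(y,q)}\to+\infty$. So the operator has a zero $(y_\mu,q_\mu)$. This means $(-\nu_\mu,-\mu Mq_\mu)\in T(y_\mu,q_\mu)$ for some $\nu_\mu\in N_U(y_\mu)$. Monotonicity of $T$ gives
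\[
R_0\norm{\nu_\mu}+\mu\ip{Mq_\mu}{q_\mu-p^*}\le0.
\]
Hence $\ip{Mq_\mu}{q_\mu-p^*}\le0$, the points $q_\mu$ are bounded, and $\nu_\mu\to0$. Any cluster point $(y,q)$ of $(y_\mu,q_\mu)$ as $\mu\downarrow0$ therefore lies in $S$, and by \eqref{eq:VI}
\[
\norm{q-p^*}^2\le\ip{Mq}{q-p^*}-\ip{Mp^*}{q-p^*}\le0.
\]
So $q=p^*$ and $y\in Z^*$. For small $\mu$ the point $y_\mu$ is thus interior to $U$, and $\nu_\mu=0$.

2. \emph{For each $\delta>0$ there is $\omega\in(0,1]$ such that $\Delta_n\ge\omega$ for all large $n$ with $d_{Z^*}(x_n)\ge\delta$.}

Otherwise there is a subsequence with $\Delta_{n_k}\to0$ and $d_{Z^*}(x_{n_k})\ge\delta$. If infinitely many $x_{n_k}$ lie in $U$, Lemma~\ref{lem:closed} with $\tau_k=1$ gives a contradiction. If not, we choose $\tau_k$ so that $u_0+\tau_k(x_{n_k}-u_0)$ is on the boundary of $U$. The lemma then yields a point of $Z^*$ on this boundary, which is also impossible.

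3. We conclude by an argument of the type used in \cite{BaiCom}. Fix $\delta>0$, take $\omega$ from step 2, and choose a finite set $V\subseteq Z^*$ such that each point of $Z^*$ is within $\delta$ of $V$. Lemma~\ref{lem:corrector} applies to $(y_\mu,q_\mu)$ with $\xi=0$ and $\chi=M(p^*-q_\mu)$. Its constant $\kappa$ does not depend on $\mu$ or on $u\in Z^*$, and $e\to0$ as $\mu\downarrow0$. Fix $\mu$ with $\kappa e\le\omega/8$ and put
\[
t_n:=\lambda_n/\mu,\qquad E_n(u):=\norm{x_n-u}^2+t_n\norm{x_n-\hat y}^2.
\]
For large $n$ we have $\kappa(e+t_n+\varepsilon_n)\le\omega/4$. Moreover $\frac\omega4(1+\Delta_n)\le\frac12\Delta_n$ if $\Delta_n\ge\omega$. As $t_n\le t_{n-1}$, inequality \eqref{eq:lyap} provides a summable sequence $(h_n)$ such that
\begin{equation}\label{eq:descent}
E_n(u)+\frac\omega2\lambda_n^2\le E_{n-1}(u)+h_n
\end{equation}
for all $u\in V$ and all large $n$ with $d_{Z^*}(x_n)\ge\delta$.

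Since $(\lambda_n)\notin\ell^2$, it follows that $d_{Z^*}(x_n)<\delta$ infinitely often. For large $l$ with $d_{Z^*}(x_l)\ge\delta$, let $m<l$ be the last index with $d_{Z^*}(x_m)<\delta$, and choose $u\in V$ with $\norm{x_m-u}\le2\delta$. By \eqref{eq:descent},
\[
d_{Z^*}(x_l)^2\le E_l(u)\le4\delta^2+t_m\norm{x_m-\hat y}^2+\sum_{n>m}h_n.
\]
As $l\to+\infty$ we have $m\to+\infty$, while $x_m$ stays bounded. Hence $\limsup_nd_{Z^*}(x_n)\le2\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}
Cocoercivity cannot be dropped from Algorithm~\ref{alg:one}. If $A=B=0$ and $D$ is the rotation of $\RR^2$ by a right angle, that scheme gives $\norm{x_n}^2=\norm{x_0}^2\prod_{k\le n}(1+\lambda_k^2)$, which is unbounded for $x_0\neq0$. With the second forward step, Theorem~\ref{thm:distance} gives $x_n\to0$.
\end{remark}

\section{Convergence without averaging}

If $Z^*$ is not a singleton, the iterates may circle along it forever (Example~\ref{ex:circle}). We exclude this by making the errors in \eqref{eq:lyap} summable. For that purpose $\mu$ has to vary with $n$, and we need a locally uniform version of the penalty condition:
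\begin{equation}\label{Hu}
\left.\begin{minipage}{12cm}
\begin{enumerate}
\item[(i)] \eqref{H} holds and $\sum_n\lambda_n^2\norm{Q_n-Q}<+\infty$;
\item[(ii)] $\sum_n\lambda_n\sup_{(c,q)\in G}g_n(c,q)<+\infty$ for every nonempty bounded set $G\subseteq\Graph N_C$.
\end{enumerate}
\end{minipage}\right\}\tag{H\textsubscript{u}}
\end{equation}

\begin{theorem}\label{thm:weak}
Assume \eqref{Hu}. Suppose that $Z^*\neq\emptyset$, that $T$ is subregular of order $\alpha$ at $(u_0,p^*)$ for some $u_0\in Z^*$, and that
\[
\lambda_n=\lambda_1n^{-\theta}\qquad\text{with}\qquad\frac4{8+\alpha}<\theta\le\frac12.
\]
If $\dim\Hh=+\infty$, suppose also that $A+N_C$ is maximally monotone and that $\beta_n=\beta_1n^\rho$ with $\rho\ge\theta$. Then $(x_n)$ converges weakly to a point of $Z^*$, and $\sum_n\lambda_n^2\norm{b_n-p^*}^2<+\infty$.
\end{theorem}

The choice $\theta=1/2$ is admissible for every $\alpha$, so the order of the error bound need not be known.

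\begin{proof}
1. \emph{We have $\sum_n\lambda_n^2\Delta_n<+\infty$, and $\lim_n\norm{x_n-u}$ exists for every $u\in Z^*$.}

By \eqref{eq:VI}, the vector $(0,-Mp^*)$ is normal to $S$ at $z^*:=(u_0,p^*)$. Let $z_\mu$ be the corresponding curve of Lemma~\ref{lem:path}. Put $\mu_n:=\sqrt{\lambda_n}$ and $(y_n,q_n):=z_{\mu_n}$. Then
\[
\mu_n(u_0-y_n,\ p^*-q_n-Mp^*)\in T(y_n,q_n).
\]
Fix $u\in Z^*$. Lemma~\ref{lem:corrector} applies for all $n\geq n_0$, with a single $R$, to $\xi_n=u_0-y_n$, $\chi_n=p^*-q_n$ and $t=\mu_n$. By Lemma~\ref{lem:path}(iii), the corresponding quantity $e_n$ is $O(\lambda_n^{\alpha/4})$. Since $\theta(2+\alpha/4)>1$,
\[
\sum_n\lambda_n^2(e_n+\mu_n+\varepsilon_n)<+\infty.
\]
The last term of \eqref{eq:lyap} is summable by \eqref{Hu}.

Let $\hat y_n:=y_n-\mu_np^*$ and $E_n:=\norm{x_n-u}^2+\mu_n\norm{x_n-\hat y_n}^2$. The points $\hat y_n$ are bounded, and $\mu_n\norm{\hat y_n-\hat y_{n-1}}\le\kappa(\mu_{n-1}-\mu_n)$ by Lemma~\ref{lem:path}(ii). Hence
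\[
\mu_n\norm{x_{n-1}-\hat y_n}^2\le\mu_{n-1}\norm{x_{n-1}-\hat y_{n-1}}^2+\kappa(\mu_{n-1}-\mu_n)(1+E_{n-1}).
\]
Also $2\norm{\xi_n}\norm{x_n-u}\le e_n(1+E_n)$. Thus \eqref{eq:lyap} gives, for large $n$,
\[
E_n+\tfrac12\lambda_n^2\Delta_n\le E_{n-1}+h_n(1+E_{n-1}+E_n)
\]
with a summable sequence $(h_n)$. After moving $h_nE_n$ to the left and dividing by $1-h_n$, we can apply Lemma~\ref{lem:sum}. So $(E_n)$ converges and $\sum_n\lambda_n^2\Delta_n<+\infty$. In particular $(x_n)$ is bounded and $E_n-\norm{x_n-u}^2\to0$. This proves the claim.

As $(\lambda_n)\notin\ell^2$, we have $\liminf_n\Delta_n=0$. If $\dim\Hh<+\infty$, Lemma~\ref{lem:closed} provides a subsequence converging to some $u\in Z^*$. Then $\lim_n\norm{x_n-u}=0$ and the proof is finished. In the remaining steps we use the additional assumptions.

2. \emph{For each $\delta>0$ and all large $n$ there are $k<n<l$ with $s_l-s_k\le\delta$ and $\Delta_k,\Delta_l\le\delta$.}

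For large $n$, the indices $j>n$ with $s_j-s_n\le\delta/2$ have total weight $\sum_j\lambda_j^2\ge\delta/4$. If $\Delta_j>\delta$ for all of them, then $\sum_{j>n}\lambda_j^2\Delta_j\ge\delta^2/4$, which is false for large $n$. The same argument applies to the indices $j<n$ with $s_n-s_j\le\delta/2$, the smallest of which tends to infinity with $n$.

3. \emph{We have $r_n\to0$.}

For the proximal point algorithm the norm of the residual is nonincreasing \cite{BL}. Here we show that it can increase only slowly. Since $\theta\le1/2$,
\[
\frac{\lambda_n}{\lambda_{n+1}}-1=O(\lambda_n^2),\qquad\frac{\beta_{n+1}}{\beta_n}-1=O(\lambda_n^2).
\]
Fix $n\ge n_0$ and write $\Gamma:=\Gamma_n+\Gamma_{n+1}$, $a':=a_{n+1}-a_n$ and $\tilde r:=a_{n+1}+b_n$. Monotonicity of $B$ gives $\ip{b_{n+1}-\frac{\beta_{n+1}}{\beta_n}b_n}{r_{n+1}}\le0$. Therefore
\begin{equation}\label{eq:resB}
\norm{r_{n+1}}^2-\norm{\tilde r}^2\le2\ip{b_{n+1}-b_n}{r_{n+1}}\le\kappa\lambda_n^2\Gamma.
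\end{equation}
We claim that
\begin{equation}\label{eq:resA}
\ip{a'}{w_{n+1}-w_n}\ge-\kappa\lambda_n^2\sqrt\Gamma\,\norm{a'}-\kappa\lambda_n^3\Gamma.
\end{equation}
For Algorithm~\ref{alg:two} this follows from \eqref{eq:hat} and $\ip{a'}{\hat w_{n+1}-\hat w_n}\ge0$. For Algorithm~\ref{alg:one} we use $w_{n+1}-w_n=(x_n-x_{n-1})-(\lambda_{n+1}a_{n+1}-\lambda_na_n)$ and argue as in Lemma~\ref{lem:A}:
\begin{align*}
\ip{a'}{w_{n+1}-w_n}&\ge\ip{Dx_n-Dx_{n-1}}{w_{n+1}-w_n}\ge-\frac1{4\eta}\norm{\lambda_{n+1}a_{n+1}-\lambda_na_n}^2\\
&\ge-\frac1{2\eta}\big(\lambda_n^2\norm{a'}^2+(\lambda_n-\lambda_{n+1})^2\norm{a_n}^2\big).
\end{align*}
As $\norm{a'}\le2\sqrt\Gamma$, this gives \eqref{eq:resA}.

We insert $w_{n+1}-w_n=-\lambda_{n+1}\tilde r-(\lambda_n-\lambda_{n+1})b_n$ into \eqref{eq:resA} and divide by $\lambda_{n+1}$. The result is $\ip{a'}{\tilde r}\le\kappa\lambda_n\sqrt\Gamma\norm{a'}+\kappa\lambda_n^2\Gamma$. Since $\tilde r-r_n=a'$, Young's inequality yields
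\[
\norm{\tilde r}^2-\norm{r_n}^2=2\ip{a'}{\tilde r}-\norm{a'}^2\le\kappa\lambda_n^2\Gamma.
\]
Together with \eqref{eq:resB} this shows
\[
\norm{r_{n+1}}^2\le\norm{r_n}^2+\kappa\lambda_{n+1}^2(1+\Delta_n+\Delta_{n+1}).
\]
We sum this inequality starting at the index $k$ of step 2. Since $\norm{r_k}^2\le2\Delta_k$ and $\sum_j\lambda_j^2\Delta_j<+\infty$, we get $\limsup_n\norm{r_n}^2\le(2+\kappa)\delta$ for every $\delta>0$.

4. \emph{Every weak sequential cluster point $z$ of $(x_n)$ lies in $Z$.}

By step 1, $\lambda_na_n\to0$ and $\lambda_nb_n\to0$. Since $\inf_n\lambda_n\beta_n>0$, the vectors $b_n/\beta_n\in Bx_n$ tend to zero, and so $z\in C$. Let $v\in(A+D)y$ and $q\in N_C(y)$. Adding $\ip{b_n}{x_n-y}\ge0$ to \eqref{eq:A}, we obtain
\[
\ip{r_n-v}{x_n-y}+\ip{r_n-v}{\lambda_nb_n}\ge\lambda_n\norm{b_n}^2-o(1)\ge-o(1).
\]
By step 3, $\ip v{y-z}\ge0$. Also $\ip q{y-z}\ge0$, because $z\in C$. As $A+D+N_C$ is maximally monotone, \eqref{eq:zeros} gives $z\in Z$.

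5. \emph{Every such $z$ lies in $Z^*$.}

Let $x_{n_j}\weakto z$. By step 2 there are $l_j>n_j$ with $s_{l_j}-s_{n_j}\to0$ and $\Delta_{l_j}\to0$. Passing to a subsequence, we may assume $x_{l_j}\weakto u$, and then $u\in Z^*$ by Lemma~\ref{lem:closed}. By step 4 there is $p$ with $(z,p)\in S$. Summing \eqref{eq:crude} for this pair gives
\[
\norm{x_{l_j}-z}^2\le\norm{x_{n_j}-z}^2+o(1),
\]
whereas $\norm{x_{l_j}-u}^2=\norm{x_{n_j}-u}^2+o(1)$ by step 1. The difference of these two relations is $2\ip{x_{l_j}-x_{n_j}}{u-z}\le o(1)$. In the limit $\norm{u-z}^2\le0$, so $z=u\in Z^*$.

Lemma~\ref{lem:opial} with $V=Z^*$ completes the proof.
\end{proof}

For semialgebraic data we obtain a necessary and sufficient condition for convergence.

\begin{corollary}\label{cor:semi}
Let $\Hh=\RR^d$, let $A$, $D$ and $C$ be semialgebraic, let $\lambda_n=\lambda_1/\sqrt n$, and assume \eqref{Hu}. If the distinguished multiplier exists, in particular if $Z$ is bounded, then $(x_n)$ converges to a point of $Z^*$. If it does not exist, then $(x_n)$ is unbounded.
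\end{corollary}

\begin{proof}
By the Tarski--Seidenberg theorem, $T$ is semialgebraic. It is therefore subregular of some order at each of its zeros. Apply Theorem~\ref{thm:weak}, Remark~\ref{rem:Z}(a) and Theorem~\ref{thm:bounded}.
\end{proof}

\section{Passty's scheme and the primal-dual algorithm}

The proofs above make little use of the fact that the third operator in \eqref{eq:incl} is a normal cone. Let $N:\Hh\toset\Hh$ be any maximally monotone operator with $\zer(A+D+N)\ne\emptyset$. Replace $J_{\lambda_n\beta_nB}$ by $J_{\lambda_nN}$ in the two algorithms. For $D=0$ both become Passty's scheme
\[
x_n=J_{\lambda_nN}J_{\lambda_nA}x_{n-1}.
\]
Define $T$, $S$, $Z$ and $K$ with $N$ in place of $N_C$. Up to sign, $K$ is the solution set of the dual problem of Attouch and Th\'era \cite{AT}. Let $p^*$ be its element of least norm, if there is one, and define $Z^*$ as before.

\begin{theorem}\label{thm:passty}
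Let $(\lambda_n)\notin\ell^2$ be nonincreasing with limit zero. Then Theorems~\ref{thm:bounded}, \ref{thm:distance} and \ref{thm:weak} and Corollary~\ref{cor:semi} hold for these schemes, with $N$ in place of $N_C$ and with all hypotheses on $\beta_n$, $Q_n$ and $g_n$ deleted.
\end{theorem}

\begin{proof}
Now $b_n\in Nx_n$, so \eqref{eq:B} holds for $(c,q)\in\Graph N$ with $Q_n=0$ and $g_n=0$. Apart from \eqref{eq:B} and the maximal monotonicity of $N_C$, we used $B$ and $C$ in three places. In Lemma~\ref{lem:closed}, the argument given for $A+D$ applies to $N$ and shows $p^*\in Nx$. In step 3 of the proof of Theorem~\ref{thm:weak}, monotonicity of $N$ gives $\ip{b_{n+1}-b_n}{r_{n+1}}\le0$ and hence \eqref{eq:resB}. In step 4 we add $\ip{b_n-q}{x_n-y}\ge0$, where $q\in Ny$, to \eqref{eq:A}, and obtain $\ip{v+q}{y-z}\ge0$ directly.
\end{proof}

\begin{remark}
The primal-dual method of \cite[Section 4]{BB} arises by applying Algorithm~\ref{alg:two} in a product space, with the penalty operator $(x,v_1,\dots,v_m)\mapsto Bx\times\{0\}\times\dots\times\{0\}$. The normal vectors to its zero set have the form $(q,0,\dots,0)$. If $Q_n$ is extended by zero, $g_n$ does not change. Hence \eqref{H} and \eqref{Hu} carry over to the product space. In particular, for semialgebraic data with a nonempty bounded set of primal-dual solutions, Corollary~\ref{cor:semi} gives convergence of the primal and dual iterates. In \cite{BB} this conclusion requires strong monotonicity on both sides.
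\end{remark}

\section{Examples}

We first verify the hypotheses for the penalty operators of \cite[Section 5]{BB} and illustrate the selection. We then show that the restrictions in our theorems are needed.

\begin{example}\label{ex:models}
Let $(\lambda_n)$ be as in \eqref{H}, let $\lambda_n\beta_n\to\gamma\in(0,+\infty]$, and let $q\in N_C(c)$. Recall that $g_n(c,q)=0$ whenever $q\in\beta_nB(c+\lambda_nQ_nq)$.

(a) For $B=N_C$ this holds with $Q_n=0$.

(b) For $B=\partial d_C$ it holds with $Q_n=0$ as soon as $\beta_n\ge\norm q$.

(c) For $B=\nabla(\frac12d_C^2)=\Id-\Proj_C$ it holds with $Q_n=(\lambda_n\beta_n)^{-1}\Id$.

(d) Let $B$ be bounded, linear and monotone with closed range, for instance a skew matrix. Then $C=\ker B=\ker B^*$ and $\Ran B=C^\perp$. The Moore--Penrose inverse $B^\dagger$ is bounded, and it is monotone because $\ip{B^\dagger x}x=\ip{B^\dagger x}{BB^\dagger x}\ge0$. The inclusion holds with $Q_n=(\lambda_n\beta_n)^{-1}B^\dagger$.

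Thus \eqref{H} is satisfied in all four cases. So is \eqref{Hu}, if $\lambda_n=\lambda_1/\sqrt n$ and $\beta_n=\beta_1n^\rho$ with $\rho\ge1/2$. In (a)--(c) the operator $M$ is a multiple of the identity, and $p^*$ is the multiplier of least norm. In (d) we have $M=\Id+\gamma^{-1}B^\dagger$.
\end{example}

In the remaining examples $D=0$, so that the two algorithms coincide.

\begin{example}
Let $\Hh=\RR^3$, $C=\RR\times\{0\}\times\{0\}$ and
\[
A(t,y_1,y_2)=(y_2,-1,-t)+N_{[-1,1]\times\RR^2}(t,y_1,y_2).
\]
The solutions are the points $(t,0,0)$ with $|t|\le1$, and the only multiplier of $(t,0,0)$ is $(0,1,t)$. For the operators (a)--(c) of Example~\ref{ex:models}, Theorem~\ref{thm:distance} gives $x_n\to0$ from every starting point. For $B=N_C$ and $x_0=(t_0,0,0)\in Z$ one computes directly that $x_n=x_0\prod_{k\le n}(1+\lambda_k^2)^{-1}$. So there is no such selection when $(\lambda_n)\in\ell^2$.

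Now describe the same set $C$ by one of the skew operators $B(t,y_1,y_2)=\pm(0,-y_2,y_1)$. Then $B^\dagger=-B$, and the last coordinate of $M(0,1,t)$ is $t\mp\gamma^{-1}$. By \eqref{eq:VI} and Theorem~\ref{thm:distance},
\[
x_n\to\big(\pm\min\{1,\gamma^{-1}\},0,0\big)
\]
from every starting point. Hence every solution attracts all runs for a suitable choice of the penalty.
\end{example}

\begin{example}\label{ex:circle}
Let $\lambda_n=\lambda_1n^{-\theta}$ with $0<\theta<1/2$. Choose a rational $\delta>0$ with
\[
\theta(2+2\delta)\le1<\theta(2+3\delta),
\]
and put $k:=(2+5\delta)^2/(4\delta)>1$. Identify $\RR^3$ with $\mathbb C\times\RR$. On $\Omega:=\{|\xi|\le1\}\times[0,1]$ define
\[
F(\xi,y):=\big((y^{1+3\delta}+\mathrm i\,y^{1+2\delta})\,\xi,\ ky^\delta-1\big).
\]
For $y>0$, the quadratic form of the derivative of $F$ in a direction $(h,\tau)$ is at least
\[
y^{1+3\delta}|h|^2-(2+5\delta)y^{2\delta}|h||\tau|+k\delta y^{\delta-1}\tau^2,
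\]
which is a perfect square. So $F$ is monotone and continuous on $\Omega$, and $A:=F+N_\Omega$ is maximally monotone and semialgebraic. Let $C=\mathbb C\times(-\infty,0]$ and $B=N_C$. Then $Z=Z^*=\{|\xi|\le1\}\times\{0\}$, $p^*=(0,1)$, and $A+N_C=N_Z$ is maximally monotone.

Start at $x_0=(1,0)$, and let $y_n\in(0,1)$ be the root of $y=\lambda_n(1-ky^\delta)$. Substitution shows that $w_n=(\xi_n,y_n)$ and $x_n=(\xi_n,0)$, where
\[
\xi_n=\frac{\xi_{n-1}}{1+\lambda_ny_n^{1+3\delta}+\mathrm i\,\lambda_ny_n^{1+2\delta}}.
\]
We have $y_n/\lambda_n\to1$. The logarithm of the modulus of the denominator is therefore $O(\lambda_n^{2+3\delta})$, which is summable. So $|\xi_n|$ has a positive limit. The argument of the denominator is asymptotic to $\lambda_n^{2+2\delta}$, which tends to zero and is not summable. Hence the cluster points of $(x_n)$ fill a whole circle in $Z^*$.
\end{example}

\begin{theorem}\label{thm:half}
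Let $\lambda_n=\lambda_1n^{-\theta}$ with $\lambda_1,\theta>0$. For either algorithm the following statements are equivalent.

(i) For every finite-dimensional semialgebraic instance of Problem~\ref{prob} with $B=N_C$ and bounded $Z$, every run converges to a solution.

(ii) $\theta=1/2$.
\end{theorem}

\begin{proof}
For $B=N_C$ the iterates do not depend on $(\beta_n)$, so (ii) implies (i) by Corollary~\ref{cor:semi} and Example~\ref{ex:models}(a). For $\theta<1/2$, Example~\ref{ex:circle} contradicts (i). For $\theta>1/2$ take $C=\RR^2$, $D=0$ and let $A$ be the rotation by a right angle. Then $Z=\{0\}$, but $\norm{x_n}^2=\norm{x_0}^2\prod_{k\le n}(1+\lambda_k^2)^{-1}$ has a positive limit for $x_0\ne0$.
\end{proof}

Our last example exhibits two ways in which the iterates can become unbounded.

\begin{example}
Let $(\lambda_n)$ be any sequence as in \eqref{H}. Let $\Hh=\RR^2$, $C=\RR\times(-\infty,0]$, $B=N_C$, $\Omega=[0,+\infty)\times[0,1]$ and $A=F+N_\Omega$, with $F$ as below. In both cases $Z=[0,+\infty)\times\{0\}$, and $A+N_C=N_Z$ is maximally monotone.

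(a) Let $F(\xi,y)=\big(-y(1+\xi)^{-2},-(1+\xi)^{-1}\big)$. This is the monotone operator of the convex-concave function $y/(1+\xi)$. Here $K=\{0\}\times(0,+\infty)$ has no element of least norm, and every run is unbounded by Theorem~\ref{thm:bounded}. So the second alternative of Corollary~\ref{cor:semi} does occur.

(b) Cut $\NN$ into consecutive finite blocks $I_j$ with $\sum_{n\in I_j}\lambda_n^2\ge j$. Put
\[
m_j:=\tfrac14\min_{n\in I_j}\lambda_n,\qquad\psi(y):=\sup_{j\in\NN}\frac1j\min\Big\{1,\frac y{m_j}\Big\},\qquad\phi(y):=\int_0^y\psi.
\]
The function $\psi$ is continuous and nondecreasing, $\psi(0)=0$, and $\sum_n\lambda_n^2\psi(\lambda_n/4)=+\infty$. Let $F(\xi,y)=(-\phi(y),\xi\psi(y)-1)$, the monotone operator of the concave-convex function $\xi\phi(y)-y$. Then $p^*=(0,1)$ and $Z^*=Z$.

Start at $x_0=0$ and write $w_n=(\xi_n,y_n)$, so that $x_n=(\xi_n,0)$. The definition of the resolvent gives
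\[
\xi_n\ge\xi_{n-1}+\lambda_n\phi(y_n),\qquad y_n=\Proj_{[0,1]}\big(\lambda_n(1-\xi_n\psi(y_n))\big)\le\lambda_n.
\]
If $(\xi_n)$ were bounded, then $y_n\ge\lambda_n/2$ for large $n$, and hence $\xi_n-\xi_{n-1}\ge\frac14\lambda_n^2\psi(\lambda_n/4)$. This is a contradiction, so $\xi_n\to+\infty$. Thus neither the boundedness of $Z^*$ in Theorem~\ref{thm:distance} nor the subregularity in Theorem~\ref{thm:weak} can be omitted, whichever step sizes are used.
\end{example}

\end{document}
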